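\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{algorithm}[proposition]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\Vert#1\Vert}
\numberwithin{equation}{section}

\title{Safeguarded Augmented Lagrangian Methods with Approximate Global Minimization:\\ A Short Convergence Proof}
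\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small\noindent\textbf{Abstract.}
We revisit the main theorem of Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner on a safeguarded augmented Lagrangian method in Banach spaces. It concerns problems with weakly sequentially lower semicontinuous data and a feasible point of finite objective value. If the subproblems are minimized globally up to errors tending to zero, then every weakly convergent subsequence of iterates has a global minimizer as its limit, and the objective values converge to the minimum along it. The usual proofs treat feasibility and optimality separately, each for bounded and for unbounded penalty parameters. We obtain the full theorem from one estimate: after adding any nonnegative multiple of the method's error measure to the objective values, their upper limit still does not exceed the optimal value. The proof is elementary and uses no result from the literature.
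\par}

\section{Introduction}\label{sec:intro}

Constraints given by discontinuous, extended real-valued functions arise naturally in statistical imaging. In \cite{KKMWW}, Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner treat a Poisson denoising model of this kind by a safeguarded augmented Lagrangian method. Their main result, \cite[Theorem~2.8]{KKMWW}, justifies this approach without derivatives, convexity, or Lagrange multipliers. The purpose of this note is to give a simpler proof of that theorem.

\subsection{Problem statement}\label{sec:problem}

Let $X$ be a Banach space and $Y$ a Hilbert space. Given $f,g_1,\ldots,g_m\colon X\to\R\cup\{\infty\}$, $h\colon X\to Y$, and $C\subset X$, we put $g:=(g_1,\ldots,g_m)$ and study
\begin{equation}\label{eq:P}\tag{P}
	\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ h(x)=0,\ x\in C.
\end{equation}
Its feasible set is called $\F$. Our standing assumptions are that
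\begin{itemize}
	\item $f,g_1,\ldots,g_m$, and $\norm{h(\cdot)}_Y$ are weakly sequentially lower semicontinuous,
	\item $C$ is weakly sequentially closed.
\end{itemize}
This includes the setting of \cite{KKMWW}, where, in addition, $X$ is reflexive and $h$ is weakly-strongly sequentially continuous.

Suppose that $f$ is finite at some feasible point and that the subproblems of the method are minimized globally up to errors tending to zero. The theorem then makes three assertions about any weakly convergent subsequence of iterates. Its limit is feasible, its limit is optimal, and the objective values along it converge to the optimal value.

\subsection{Augmented Lagrangian methods}\label{sec:literature}

General accounts of these methods are given in \cite{Bertsekas,BM}. For the safeguarded version with approximate global minimization, the finite-dimensional theory is due to Birgin, Floudas, and Mart\'inez \cite{BFM}, see also \cite[Theorems~5.1 and~5.2]{BM}. Kanzow, Steck, and D.~Wachsmuth \cite[Theorem~4.2]{KSW} carried it over to Banach spaces. Theirs is the closest earlier result, and it has the shortest earlier proof we know under weak lower semicontinuity. Composite problems are covered in \cite[Section~4.2]{DM}. Recently, Birgin, De~Marchi, and Mehlitz \cite[Theorems~3.3 and~3.5]{BDM} proved a finite-dimensional version for the growing safeguards introduced in \cite{DHM}.

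The proofs in \cite{KKMWW,KSW,BDM} have two stages. The first shows that an accumulation point minimizes the squared constraint violation and is therefore feasible. The second shows optimality. Each stage has one argument for bounded penalty parameters and another for unbounded ones, so four limit arguments are needed. For feasible problems, \cite[Lemma~3.1]{BDM} can replace the first stage, but the four cases remain.

Dolgopolik \cite{DolUniversal} organizes the analysis differently. His general theorem derives primal and dual convergence from weak duality and two conditions on the iterates: the infeasibility tends to zero, and the augmenting term has a nonnegative lower limit. These conditions have to be verified for each method. For a method of the present type, see \cite[Theorem~5]{DolUniversal}.

\subsection{Our contributions}\label{sec:contributions}

Let $V_k$ be the error measure which the method evaluates at the iterate $x^{k+1}$ to decide whether to raise the penalty parameter $\rho_k$. Under the hypotheses of the theorem, we show that
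\begin{equation}\label{eq:intro}
	\limsup_{k\to\infty}\bigl(f(x^{k+1})+c\,V_k\bigr)\le\inf_{\F}f
	\qquad\text{for every }c\ge 0.
\end{equation}
Along a weakly convergent subsequence, letting $c\to\infty$ gives feasibility, and $c=0$ gives the other two assertions. The reason for \eqref{eq:intro} is the scalar inequality
\begin{equation}\label{eq:scalar}
	at-\frac{\rho}{2}t^2\le\min\Bigl(at,\frac{a^2}{2\rho}\Bigr)
	\qquad(a,t\ge 0,\ \rho>0),
\end{equation}
which follows from $t^2\ge0$ and $(a-\rho t)^2\ge 0$. Its right-hand side is small as soon as $t$ is small or $\rho$ is large, and the penalty update guarantees $V_k\to0$ or $\rho_k\to\infty$.

Thus, the alternative between bounded and unbounded penalty parameters occurs in one sentence about real sequences, and one limit argument replaces the four. We need no auxiliary feasibility problem and no semicontinuity of composite penalty terms.

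The ingredients are classical. The expansion \eqref{eq:expansion} below is the slack variable form of the augmented Lagrangian, see \cite{Rockafellar} and \cite[Section~3.1]{Bertsekas}. It is used for bounded penalty parameters in the proof of \cite[Theorem~3.5]{BDM}. The comparison with a feasible point occurs in all proofs discussed above, and it also yields the optimality bounds for single iterates in \cite{BMP}. Maximizing the left-hand side of \eqref{eq:scalar} over $t$ is a familiar device, see e.g.\ \cite{DolExact}. Our contribution is to combine these tools through the free weight $c$ in \eqref{eq:intro}.

Section~\ref{sec:ALM} contains the proof, which consists of Lemma~\ref{lem:bounds}, Proposition~\ref{prop:estimate}, and Theorem~\ref{thm:main}. It is followed by a corollary for uniformly convex problems, which we apply to the denoising model in Section~\ref{sec:poisson}. Section~\ref{sec:conclusions} closes the note.

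\subsection{Notation}

We write $\N:=\{0,1,2,\ldots\}$. Maxima and inequalities of vectors are meant componentwise, $\norm{\cdot}_p$ is the $\ell_p$-norm on $\R^m$, and $(\cdot,\cdot)_Y$ is the inner product of $Y$. For an infinite set $K\subset\N$, the symbols $\to_K$ and $\weakly_K$ stand for strong and weak convergence along $K$. The sets on which $f$, respectively all components of $g$, are finite are $\dom f$ and $\dom g$.

\section{The augmented Lagrangian method and its convergence}\label{sec:ALM}

\subsection{Two bounds for the augmented Lagrangian}

Let $\rho>0$, $v\in\R^m$, and $w\in Y$. As in \cite{KKMWW}, the augmented Lagrangian and the error measure at $x\in\dom g$ are
\begin{align*}
	L_\rho(x,v,w)
	&:=f(x)+\frac{1}{2\rho}\Bigl(\norm{\max(0,v+\rho g(x))}_2^2-\norm{v}_2^2\Bigr)\\
	&\qquad+(w,h(x))_Y+\frac{\rho}{2}\norm{h(x)}_Y^2,\\
	V_\rho(x,v)
	&:=\max\bigl(\norm{\max(g(x),-v/\rho)}_\infty,\ \norm{h(x)}_Y\bigr).
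\end{align*}
Both are set to $\infty$ if $x\notin\dom g$.

\begin{lemma}\label{lem:bounds}
	Let $\rho>0$, $v\in\R^m$, and $w\in Y$.
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item If $x\in\F$, then $L_\rho(x,v,w)\le f(x)$.
		\item If $x\in\dom g$ and $V:=V_\rho(x,v)$, then
		\[
			L_\rho(x,v,w)\ge f(x)-\bigl(\norm{v}_1+\norm{w}_Y\bigr)V+\frac{\rho}{2}V^2.
		\]
	\end{enumerate}
\end{lemma}

\begin{proof}
	(a) Feasibility gives $h(x)=0$ and $0\le\max(0,v_i+\rho g_i(x))\le|v_i|$ for all $i$.

	(b) With $s:=\max(g(x),-v/\rho)$, we have $\max(0,v+\rho g(x))=v+\rho s$. Hence
	\begin{equation}\label{eq:expansion}
		L_\rho(x,v,w)=f(x)+v^\top s+(w,h(x))_Y+\frac{\rho}{2}\bigl(\norm{s}_2^2+\norm{h(x)}_Y^2\bigr),
	\end{equation}
	and the claim follows from $V=\max(\norm{s}_\infty,\norm{h(x)}_Y)$.
\end{proof}

\subsection{Statement of the algorithm}

The following is \cite[Algorithm~2.4]{KKMWW}. We leave out the termination test because the theorem concerns infinite runs.

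\begin{algorithm}[Safeguarded augmented Lagrangian method]\label{alg:ALM}
	Fix bounded sets $B_m\subset[0,\infty)^m$ and $B_Y\subset Y$, a point $x^0\in C$, and numbers $\rho_0>0$, $\tau\in(0,1)$, $\gamma>1$. For $k=0,1,2,\ldots$, do the following.
	\begin{enumerate}[label=\arabic*.]
		\item Select multiplier estimates $(v^k,w^k)\in B_m\times B_Y$.
		\item Find an approximate minimizer $x^{k+1}\in C$ of $L_{\rho_k}(\cdot,v^k,w^k)$ over $C$.
		\item Put $\lambda^{k+1}:=\max(0,v^k+\rho_kg(x^{k+1}))$ and $\mu^{k+1}:=w^k+\rho_kh(x^{k+1})$.
		\item Put $V_k:=V_{\rho_k}(x^{k+1},v^k)$ and
		\[
			\rho_{k+1}:=
			\begin{cases}
				\rho_k&\text{if $k=0$ or $V_k\le\tau V_{k-1}$},\\
				\gamma\rho_k&\text{otherwise}.
			\end{cases}
		\]
	\end{enumerate}
\end{algorithm}

The multipliers from Step~3 only guide the next selection in Step~1 and play no role in the analysis. The accuracy required in Step~2 is that of \cite[Assumption~2.5]{KKMWW}.

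\begin{assumption}\label{ass:eps}
	There are numbers $\varepsilon_k\ge0$ such that
	\[
		L_{\rho_k}(x^{k+1},v^k,w^k)\le L_{\rho_k}(x,v^k,w^k)+\varepsilon_k
		\qquad\text{for all $x\in C$ and $k\in\N$}.
	\]
\end{assumption}

\subsection{Convergence to global minimizers}

We first prove \eqref{eq:intro}. This step uses no continuity property of the data.

\begin{proposition}\label{prop:estimate}
	Let $\{x^k\}$ be generated by Algorithm~\ref{alg:ALM} under Assumption~\ref{ass:eps} with $\varepsilon_k\to0$. Then, for all $x\in\dom f\cap\F$ and $c\ge0$,
	\begin{equation}\label{eq:estimate}
		\limsup_{k\to\infty}\bigl(f(x^{k+1})+c\,V_k\bigr)\le f(x).
	\end{equation}
\end{proposition}

\begin{proof}
	By Assumption~\ref{ass:eps} and Lemma~\ref{lem:bounds}(a), we have $L_{\rho_k}(x^{k+1},v^k,w^k)\le f(x)+\varepsilon_k$. In particular, $f(x^{k+1})$ and $V_k$ are finite. Put $a:=c+\sup_k(\norm{v^k}_1+\norm{w^k}_Y)<\infty$. Lemma~\ref{lem:bounds}(b) and \eqref{eq:scalar} yield
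	\begin{equation}\label{eq:key}
		f(x^{k+1})+c\,V_k-f(x)-\varepsilon_k
		\le aV_k-\frac{\rho_k}{2}V_k^2
		\le\min\Bigl(aV_k,\frac{a^2}{2\rho_k}\Bigr).
	\end{equation}
	The minimum tends to zero: by Step~4, either $\rho_k\to\infty$, or $V_k\le\tau V_{k-1}$ for all large $k$ and hence $V_k\to0$.
\end{proof}

The next result is \cite[Theorem~2.8]{KKMWW}, together with the convergence of the error measure that underlies the termination criterion in \cite{KKMWW}.

\begin{theorem}\label{thm:main}
	Suppose that $\dom f\cap\F\ne\emptyset$, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:ALM} under Assumption~\ref{ass:eps} with $\varepsilon_k\to0$. If $x^{k+1}\weakly_K\bar x$ for an infinite set $K\subset\N$, then $\bar x$ is a global minimizer of \eqref{eq:P}, $f(x^{k+1})\to_Kf(\bar x)$, and $V_k\to_K0$.
\end{theorem}

\begin{proof}
	Let $x\in\dom f\cap\F$. By lower semicontinuity of $f$ and \eqref{eq:estimate},
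	\begin{equation}\label{eq:limit}
		f(\bar x)+c\limsup_{k\to_K\infty}V_k
		\le\limsup_{k\to_K\infty}\bigl(f(x^{k+1})+c\,V_k\bigr)
		\le f(x)<\infty
	\end{equation}
	for every $c>0$. Since $f(\bar x)>-\infty$, this forces $V_k\to_K0$ and $f(\bar x)\le f(x)$. We have $g_i(x^{k+1})\le V_k$ for all $i$, $\norm{h(x^{k+1})}_Y\le V_k$, and $x^{k+1}\in C$, so the standing assumptions give $\bar x\in\F$. As $x$ was arbitrary, $\bar x$ is a global minimizer. Finally, \eqref{eq:estimate} with $x:=\bar x$ and $c:=0$ shows $\limsup_{k\to\infty}f(x^{k+1})\le f(\bar x)$, and lower semicontinuity gives $f(x^{k+1})\to_Kf(\bar x)$.
\end{proof}

Since \eqref{eq:estimate} concerns the whole sequence, it also gives boundedness of the iterates when $f$ is coercive. This leads to a version of \cite[Corollary~2.9]{KKMWW} in which $f$ need not be continuous. We call $f$ uniformly convex if there is a nondecreasing function $\psi\colon[0,\infty)\to[0,\infty]$, vanishing exactly at $0$, such that
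\[
	f(tx+(1-t)y)+t(1-t)\psi(\norm{x-y}_X)\le tf(x)+(1-t)f(y)
\]
for all $x,y\in\dom f$ and $t\in(0,1)$. A proper, lower semicontinuous function with this property satisfies $f(x)\to\infty$ as $\norm{x}_X\to\infty$, see \cite[Proposition~3.5.8]{Zalinescu}. The midpoint argument below is taken from \cite[Theorem~4.3]{KSW}.

\begin{corollary}\label{cor:strong}
	In addition to the hypotheses of Theorem~\ref{thm:main} on \eqref{eq:P} and $\{x^k\}$, let $X$ be reflexive, $\F$ convex, and $f$ uniformly convex. Then \eqref{eq:P} has exactly one global minimizer $\bar x$, and $x^k\to\bar x$ strongly.
\end{corollary}

\begin{proof}
	Coercivity and \eqref{eq:estimate} with $c:=0$ show that $\{x^k\}$ is bounded. By reflexivity and Theorem~\ref{thm:main}, each subsequence has a further subsequence converging weakly to a global minimizer. The convexity assumptions allow only one such minimizer $\bar x$. Hence $x^k\weakly\bar x$, and the theorem gives $f(x^k)\to f(\bar x)$. For $k\ge1$,
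	\[
		\tfrac14\psi(\norm{x^k-\bar x}_X)\le\tfrac12f(x^k)+\tfrac12f(\bar x)-f\bigl(\tfrac12(x^k+\bar x)\bigr).
	\]
	As $\tfrac12(x^k+\bar x)\weakly\bar x$, the upper limit of the right-hand side is at most zero. Thus $\norm{x^k-\bar x}_X\to0$.
\end{proof}

Two remarks describe the scope of the argument.

\begin{remark}\label{rem:variants}
	Let $\dom f\cap\F\ne\emptyset$. The same proof covers two known variants.
	\begin{enumerate}[label=(\alph*)]
		\item If we only have $\bar\varepsilon:=\limsup_k\varepsilon_k<\infty$, then \eqref{eq:estimate} and \eqref{eq:limit} hold with $f(x)+\bar\varepsilon$ in place of $f(x)$. Weak accumulation points are therefore feasible and $\bar\varepsilon$-optimal, cf.\ \cite{BFM,DolUniversal}.
		\item Put $M_k:=\norm{v^k}_1+\norm{w^k}_Y$. Instead of fixing $B_m$ and $B_Y$, require that $\{M_k\}$ is bounded if $\{\rho_k\}$ is bounded, and that $M_k^2/\rho_k\to0$ otherwise. The safeguards of \cite{BDM} have this property. Then \eqref{eq:key} holds with $c+M_k$ in place of $a$, and the minimum still tends to zero. Hence Theorem~\ref{thm:main} remains true.
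	\end{enumerate}
\end{remark}

\begin{remark}\label{rem:infeasible}
	The first stage of the usual proofs also addresses the case $\dom f\cap\F=\emptyset$. This case lies outside Theorem~\ref{thm:main}, and \eqref{eq:estimate} says nothing about it. It requires some care when $\dom f$ is not closed. Take $X=C=\R$, no equality constraint, $g(x):=x$, and $f(x):=1/x$ for $x>0$, $f(x):=\infty$ otherwise. With $v^k=0$ and $\varepsilon_k=0$, one finds $x^{k+1}=V_k=\rho_k^{-1/3}$, so Step~4 forces $x^k\to0\notin\dom f$. Thus, the assertion of \cite[Proposition~2.7]{KKMWW} that weak accumulation points minimize the constraint violation over $\dom f\cap C$ needs a further hypothesis. Their theorem is not affected: under its hypotheses, \eqref{eq:limit} gives $\bar x\in\dom f$.
\end{remark}

\section{Application to the Poisson denoising model}\label{sec:poisson}

We check that Corollary~\ref{cor:strong} applies to the model of \cite{KKMWW} with Sobolev penalty before discretization. Let $\mathcal B$ be a finite family of boxes of positive area in $\Omega:=(0,1)^2$. Let $\omega_1,\ldots,\omega_N\in\Omega$ be observations, none of which lies on the boundary of a box. For $B\in\mathcal B$, let $Z_B$ be the number of observations in $B$ divided by the area of $B$, let $u_B$ be the mean of $u\in L^2(\Omega)$ over $B$, and fix $r_B>0$. The model is
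\[
	\min_{u\in L^2(\Omega)}\ f(u):=\int_{\R^2}(1+\norm{\zeta}_2^2)^\theta\,|(\mathfrak Fu)(\zeta)|^2\,\mathrm d\zeta
	\quad\text{s.t.}\quad\eta(Z_B,u_B)\le r_B\quad(B\in\mathcal B).
\]
Here $\theta\ge0$, and $\mathfrak Fu$ is the unitary Fourier transform of the extension of $u$ by zero. The Kullback--Leibler divergence is given by $\eta(a,b):=b-a+a\ln(a/b)$ for $a,b>0$, by $\eta(0,b):=b$ for $b\ge0$, and by $\infty$ elsewhere.

The constraint functions are convex and lower semicontinuous on $L^2(\Omega)$. The same is true of $f$, by Plancherel's theorem and Fatou's lemma. Hence all of them are weakly lower semicontinuous. On its domain, $f$ is a quadratic form with $f(u)\ge\norm{u}_{L^2(\Omega)}^2$, so it is uniformly convex with $\psi(t)=t^2$.

To find a point of $\dom f\cap\F$, choose around each $\omega_j$ a disc in $\Omega$ that meets no box boundary, and a nonnegative smooth function of integral one with compact support in this disc. The sum $u$ of these functions satisfies $f(u)<\infty$ and $u_B=Z_B$, so $\eta(Z_B,u_B)=0$ for all $B\in\mathcal B$.

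Consequently, under Assumption~\ref{ass:eps} with $\varepsilon_k\to0$, the iterates of Algorithm~\ref{alg:ALM} converge strongly in $L^2(\Omega)$ to the unique solution of the model.

\section{Concluding remarks}\label{sec:conclusions}

We derived the main theorem of \cite{KKMWW}, with no additional hypothesis, from inequality \eqref{eq:key}. Each feature of the method has one task in this proof. Approximate global minimization provides the inequality, safeguarding makes the constant $a$ finite, and the penalty update drives the right-hand side to zero. Lower semicontinuity is needed only afterwards, to transfer the estimate to a weak accumulation point.

\end{document}
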